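\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,amsfonts,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\mon}{\triangleright}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Iterated Bercovici--Pata bijections]{Scaling limit theorems for iterated Bercovici--Pata bijections}
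\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Bercovici--Pata bijections from Boolean to free, monotone and classical infinite divisibility can be iterated. Let $\mu$ be a probability measure on $\R$ with mean zero and variance one. In the free case, the $N$-th iterate of $\mu$, dilated by $\sqrt N$, is known to converge to the standard Cauchy distribution. We prove that the limit is also a Cauchy distribution in the other two cases. Its scale is $\sqrt2$ in the monotone case and a universal constant $c_*\in[2/3,1)$ in the classical case. After a linear change of time, the same limits hold for the iterates of the mixed powers $(\mu^{\uplus 1/r})^{\mon r}$ and $(\mu^{\uplus 1/r})^{*r}$, where $r\ge2$ is an integer. For the bijections we also prove a trichotomy under a further Boolean power of polynomial order; the critical law in the classical case is not Gaussian. The proof yields a classical counterpart of the Belinschi--Nica semigroup on measures with mean zero and variance one.
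\end{abstract}

\maketitle

\section{Introduction}

Classical, free, monotone and Boolean independence give rise to four additive convolutions, denoted by $*$, $\boxplus$, $\mon$ and $\uplus$. Their limit theorems are tied together by the bijections of Bercovici and Pata \cite{BP}, which Anshelevich and Williams \cite{AW} extended to the monotone case. These bijections are limits of mixed convolution powers. For $\circledast\in\{*,\boxplus,\mon\}$, a probability measure $\mu$ on $\R$ and an integer $r\ge2$, put
\begin{equation}\label{eq:Lambda}
\Lambda_r^\circledast(\mu):=(\mu^{\uplus 1/r})^{\circledast r},
\qquad
\Lambda_\infty^\circledast(\mu):=\lim_{r\to\infty}\Lambda_r^\circledast(\mu).
\end{equation}
Then $\Lambda_\infty^\circledast$ is the Bercovici--Pata bijection from the Boolean infinitely divisible laws onto the $\circledast$-infinitely divisible laws. Since every probability measure is Boolean infinitely divisible \cite{SW}, this map can be iterated.

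The free case is exactly solvable. Belinschi and Nica \cite{BN} found a commutation relation between free and Boolean powers. It shows that the maps $\bbB_t(\mu)=(\mu^{\boxplus(1+t)})^{\uplus 1/(1+t)}$ form a semigroup and that $\Lambda_r^\boxplus=\bbB_{1-1/r}$. Every iterate of $\Lambda^\boxplus_r$ is therefore one free power followed by one Boolean power. Arizmendi and Hasebe \cite{AH} showed that Cauchy distributions and point masses are the only fixed points of $\bbB_1$. Recently, Huang, Sakuma, Tseng and Ueda \cite{HSTU} proved a trichotomy for the measures $D_{N^\alpha}((\mu^{\boxplus N})^{\uplus M})$, where $D_c$ is the dilation by $c$ and $\mu$ has mean zero and variance one. They deduced that $D_{\sqrt{1+t}}(\bbB_t(\mu))$ tends to the standard Cauchy distribution as $t\to\infty$, although $\bbB_t$ preserves the variance.

One may ask whether this Cauchy limit is due to freeness, or whether it also appears when Boolean convolution is alternated with the other convolutions. For those, no closed formula for the iterates is available. For instance, $\Lambda_\infty^*$ sends the Bernoulli law $\mathbf b=\frac12(\delta_{-1}+\delta_1)$ to the Gaussian law, then to the law whose classical cumulants are the Boolean cumulants of the Gaussian, and so on. Our main result shows that the Cauchy limit persists and that only its scale depends on the convolution. We write $\mu_{C_t}$ for the centered Cauchy distribution with scale $t$, and we use the convention $1/\infty=0$.

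\begin{thm}\label{thm1}
There is a universal constant $c_*$ with $\frac23\le c_*<1$ such that the following holds. Let $\mu$ be a probability measure on $\R$ with mean zero and variance one, let $r\in\{2,3,\dots\}\cup\{\infty\}$, and put $\tau=1-1/r$. Then, as $N\to\infty$,
\begin{enumerate}[\rm (1)]
\item $D_{\sqrt{\tau N}}\big((\Lambda_r^*)^N(\mu)\big)\xrightarrow{w}\mu_{C_{c_*}}$;
\item $D_{\sqrt{\tau N}}\big((\Lambda_r^\mon)^N(\mu)\big)\xrightarrow{w}\mu_{C_{c_\mon}}$, where $c_\mon=\sqrt2$.
\end{enumerate}
\end{thm}

\begin{rem}
The corresponding constant in the free case is $1$, by \cite[Corollary 1.3]{HSTU}, so the three constants are distinct. The constant $c_*$ is defined in Proposition~\ref{prop:profile}; we do not know a closed form for it. The two powers in \eqref{eq:Lambda} may also be taken in the opposite order. If $R(\mu)=(\mu^{\circledast r})^{\uplus1/r}$ with $r<\infty$, then $R^{N+1}(\mu)=((\Lambda_r^\circledast)^N(\mu^{\circledast r}))^{\uplus1/r}$. Hence Theorem~\ref{thm1} gives $D_{\sqrt{(r-1)N}}(R^N(\mu))\xrightarrow{w}\mu_{C_{c_\circledast}}$.
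\end{rem}

Since $\mu^{\boxplus N}=((\Lambda^\boxplus_\infty)^{N-1}(\mu))^{\uplus N}$, the trichotomy of \cite{HSTU} can be read as a statement on Boolean powers of the iterates of $\Lambda_\infty^\boxplus$. In this form it extends to the other two bijections.

\begin{thm}\label{thm2}
Let $\circledast\in\{*,\mon\}$, and let $\mu$ be a probability measure on $\R$ with mean zero and variance one. Suppose that $\alpha\in\R$ and that $M=M(N)>0$ satisfies $MN^{\alpha-\frac12}\to t>0$. Put
\[
\rho_N:=D_{N^\alpha}\Big(\big((\Lambda_\infty^\circledast)^N(\mu)\big)^{\uplus M}\Big).
\]
Then
\begin{enumerate}[\rm (1)]
\item if $\alpha>-\frac12$, then $\rho_N\xrightarrow{w}\mu_{C_{tc_\circledast}}$;
\item if $\alpha=-\frac12$, then $\rho_N\xrightarrow{w}\nu_\circledast^{\uplus t}$;
\item if $\alpha<-\frac12$, then $\rho_N\xrightarrow{w}\delta_0$.
\end{enumerate}
Here $\nu_\mon$ is the arcsine law on $[-\sqrt2,\sqrt2]$, and $\nu_*$ is a symmetric law, independent of $\mu$, whose moments of orders $2,4,6$ are $1,3,18$.
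\end{thm}

In the free and monotone cases the critical law is the central limit law of the convolution. In the classical case it is not, because the sixth Gaussian moment is $15$. The law $\nu_*$ comes instead from a new semigroup. With $\Lambda_\infty^\boxplus$ in place of $\Lambda^*_\infty$, the limit in the next statement would be $\bbB_t(\mu)$.

\begin{cor}\label{cor:semigroup}
For every probability measure $\mu$ with mean zero and variance one and every $t\ge0$, the weak limit
\[
\bbT_t(\mu):=\lim_{N\to\infty}\Big((\Lambda_\infty^*)^{\lfloor tN\rfloor}(\mu^{\uplus1/N})\Big)^{\uplus N}
\]
exists and has mean zero and variance one. Moreover, $\bbT_s\circ\bbT_t=\bbT_{s+t}$, $\bbT_1(\mathbf b)=\nu_*$, and $D_{\sqrt t}(\bbT_t(\mu))\xrightarrow{w}\mu_{C_{c_*}}$ as $t\to\infty$.
\end{cor}

As in \cite{HSTU}, the Cauchy limit amounts to a local limit theorem at the origin. In the free case one can use convergence of F-transforms up to the real axis \cite{Wang}. Such convergence fails in the classical case (Remark~\ref{rem:atoms}), and we work with characteristic functions instead. At bounded frequencies the iteration approximates a quadratic Volterra flow. The self-similar solution of this flow obeys a maximum principle, which gives $c_*>0$. We then propagate the decay of this solution to large frequencies. Induction over scales of this kind, which we also use in the monotone case, is familiar from local laws for random matrices; see, for example, \cite{ESY}.

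Section~\ref{sec2} collects the transforms that we need and derives a Volterra identity. Section~\ref{sec3} treats the classical convolution and ends with the proof of Corollary~\ref{cor:semigroup}. Section~\ref{sec4} treats the monotone convolution.

\section{Preliminaries}\label{sec2}

\subsection*{Notation}
Let $\calP$ be the set of Borel probability measures on $\R$, and let $\C^+$ be the upper half-plane. For $\mu\in\calP$ and $c>0$, the measure $D_c(\mu)$ is the image of $\mu$ under $x\mapsto cx$, and $\widehat\mu(u)=\int e^{\rmi ux}\mu(\rmd x)$. Characteristic functions are considered on $[0,\infty)$. For functions $f,g$ on this half-line we write
\[
(f\star g)(x)=\int_0^xf(v)g(x-v)\,\rmd v,\qquad \calL f(y)=\int_0^\infty e^{-xy}f(x)\,\rmd x .
\]
We also put $\Delta_x=\{(v,w)\in[0,x]^2:v+w>x\}$. One coordinate of each point of $\Delta_x$ exceeds $x/2$, and the section of $\Delta_x$ at height $w$ has length $w$. Therefore
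\begin{equation}\label{eq:triangle}
\iint_{\Delta_x}|f(v)f(w)|\,\rmd v\,\rmd w\le2\sup_{[x/2,x]}|f|\int_0^xw|f(w)|\,\rmd w .
\end{equation}

\subsection{Cauchy transform and Boolean convolution}
For $\mu\in\calP$ and $z\in\C^+$, let $G_\mu(z)=\int(z-x)^{-1}\mu(\rmd x)$ and $F_\mu=1/G_\mu$. Boolean powers \cite{SW}, the monotone convolution \cite{AW,Muraki} and the Cauchy distribution are characterized by
\[
F_{\mu^{\uplus t}}(z)=z+t(F_\mu(z)-z),\qquad F_{\mu\mon\nu}=F_\mu\circ F_\nu,\qquad F_{\mu_{C_t}}(z)=z+\rmi t .
\]
For $\mu_N,\mu\in\calP$, we have $\mu_N\xrightarrow{w}\mu$ if and only if $F_{\mu_N}(\rmi y)\to F_\mu(\rmi y)$ for all $y>0$. We shall also use the formula
\begin{equation}\label{eq:GL}
\overline{\rmi G_\mu(\rmi y)}=\calL\widehat\mu(y),\qquad y>0 .
\end{equation}

\begin{prop}[Proposition 2.2 in \cite{Maassen}]
A measure $\mu\in\calP$ has mean zero and variance $\varepsilon>0$ if and only if $F_\mu(z)=z-\varepsilon G_\sigma(z)$ for some $\sigma\in\calP$. Every $\sigma\in\calP$ occurs in this way.
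\end{prop}

We denote this measure $\mu$ by $\beta(\sigma,\varepsilon)$. Thus $\mathbf b=\beta(\delta_0,1)$, and
\[
\beta(\sigma,\varepsilon)^{\uplus t}=\beta(\sigma,t\varepsilon),\qquad D_c(\beta(\sigma,\varepsilon))=\beta(D_c(\sigma),c^2\varepsilon).
\]

\subsection{Bercovici--Pata bijections}
The following is the special case of the limit theorems in \cite{AW,BP} that we need.

\begin{prop}[Theorem 6.3 in \cite{BP} and Theorem 1.3 in \cite{AW}]\label{prop:BP}
The weak limits in \eqref{eq:Lambda} exist. For $\mu=\beta(\sigma,\varepsilon)$ they are given as follows.
\begin{enumerate}[\rm (1)]
\item The characteristic function of $\Lambda_\infty^*(\mu)$ is
\[
u\mapsto\exp\Big(\varepsilon\int_\R\frac{e^{\rmi ux}-1-\rmi ux}{x^2}\,\sigma(\rmd x)\Big).
\]
\item The F-transform of $\Lambda_\infty^\mon(\mu)$ is $\omega_1$, where $\partial_s\omega_s=-\varepsilon G_\sigma(\omega_s)$ and $\omega_0(z)=z$.
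\end{enumerate}
\end{prop}

Each map $\Lambda=\Lambda_r^\circledast$ commutes with dilations and preserves the mean and the variance. Given $N\ge1$ and $\sigma_0\in\calP$, we can therefore define $\sigma_n\in\calP$ by
\begin{equation}\label{eq:orbit}
\Lambda^n\big(\beta(\sigma_0,1/N)\big)=\beta(\sigma_n,1/N),\qquad n\ge0 .
\end{equation}
The dependence of $\sigma_n$ on $N$ is suppressed. In the proofs of Theorems~\ref{thm1} and~\ref{thm2} we write $\mu=\beta(\sigma,1)$ and take $\sigma_0=D_{1/\sqrt N}(\sigma)$, which tends to $\delta_0$. Then $\Lambda^N(\mu)=D_{\sqrt N}(\beta(\sigma_N,1/N))$, and hence
\begin{equation}\label{eq:F}
F_{D_c((\Lambda^N(\mu))^{\uplus M})}(z)=z-\frac{cM}{\sqrt N}\,G_{\sigma_N}\Big(\frac{z}{c\sqrt N}\Big).
\end{equation}

\subsection{A Volterra identity}
The first formula below is a memory-kernel equation, of a type well known in statistical mechanics \cite{Zwanzig} and in the theory of regenerative phenomena \cite{Kingman}. The second compares the Boolean and the classical descriptions of one measure.

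\begin{lem}\label{lem:volterra}
Let $\sigma\in\calP$, $\varepsilon>0$ and $\kappa=\widehat\sigma$. The characteristic function $p$ of $\beta(\sigma,\varepsilon)$ satisfies
\begin{equation}\label{eq:memory}
p'=-\varepsilon\,\kappa\star p .
\end{equation}
If $p$ has no zero on $[0,Y]$ and $\vartheta=-\varepsilon^{-1}(p'/p)'$, then, for $0\le x\le Y$,
\begin{equation}\label{eq:volterra}
\kappa(x)=\vartheta(x)p(x)-\varepsilon\iint_{\Delta_x}\kappa(v)\vartheta(w)p(x-v)\,\rmd v\,\rmd w .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:GL}, we have $\calL p(y)\,(y+\varepsilon\calL\kappa(y))=1$, which is the Laplace transform of \eqref{eq:memory}. The function $p$ is of class $C^2$. With $\Theta(x)=\int_0^x\vartheta$, equation \eqref{eq:memory} reads $\Theta p=\kappa\star p$. Differentiating it gives
\[
\vartheta p-\varepsilon\,\Theta\cdot(\kappa\star p)=\kappa-\varepsilon\,\kappa\star(\Theta p).
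\]
This is \eqref{eq:volterra}, because $\Theta(x)-\Theta(x-v)=\int_{x-v}^x\vartheta(w)\,\rmd w$.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}: the classical case}\label{sec3}

In this section $\Lambda=\Lambda_r^*$ and $\tau=1-1/r$. For the sequence \eqref{eq:orbit} we put
\[
\kappa_n=\widehat{\sigma_n},\qquad\Phi_n(x)=\int_0^x\kappa_n,\qquad\Psi_n(x)=\int_0^x\Phi_n .
\]
Then $|\kappa_n|\le1$ and $\Re\Psi_n(x)=\frac12\int|e^{\rmi xs}-1|^2s^{-2}\sigma_n(\rmd s)$. In particular, $\Re\Psi_n\ge0$ and $\sqrt{\Re\Psi_n}$ is subadditive.

Let $p_n$ be the characteristic function of $\beta(\sigma_{n+1},1/N)$, and let $\vartheta_n=-N(p_n'/p_n)'$. On any interval $[0,Y]$ where $p_n\ne0$, Lemma~\ref{lem:volterra} gives
\begin{equation}\label{eq:new}
\kappa_{n+1}(x)=\vartheta_n(x)p_n(x)-\frac1N\iint_{\Delta_x}\kappa_{n+1}(v)\vartheta_n(w)p_n(x-v)\,\rmd v\,\rmd w .
\end{equation}
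If $r=\infty$, then $p_n=e^{-\Psi_n/N}$ and $\vartheta_n=\kappa_n$ by Proposition~\ref{prop:BP}. If $r<\infty$, then $p_n=q_n^r$, where $q_n$ is the characteristic function of $\beta(\sigma_n,1/(rN))$. In that case $\vartheta_n=-rN(q_n'/q_n)'$, so we also have
\begin{equation}\label{eq:old}
\kappa_n(x)=\vartheta_n(x)q_n(x)-\frac1{rN}\iint_{\Delta_x}\kappa_n(v)\vartheta_n(w)q_n(x-v)\,\rmd v\,\rmd w .
\end{equation}

\subsection{The limiting flow}
For a continuous function $f$, define
\[
V(f)(x):=-f(x)\int_0^x(x-v)f(v)\,\rmd v-\iint_{\Delta_x}f(v)f(w)\,\rmd v\,\rmd w .
\]

\begin{lem}\label{lem:flow}
There is a semigroup $(S_t)_{t\ge0}$ of maps of $\calP$ such that $f_t=\widehat{S_t\sigma}$ solves $\partial_tf_t=V(f_t)$ with $f_0=\widehat\sigma$. It satisfies $D_cS_t=S_{c^2t}D_c$. For $A,T>0$ there is $C>0$ such that, for all $\sigma,\sigma_0\in\calP$, $N\ge A^2$ and $n\le TN$,
\[
\sup_{[0,A]}\big|\kappa_n-\widehat{S_{\tau n/N}\sigma}\big|\le C\Big(\sup_{[0,A]}|\kappa_0-\widehat\sigma|+\frac1N\Big).
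\]
\end{lem}

\begin{proof}
We work in $C[0,A]$, with constants that depend only on $A$ and $T$. We have $|p_n''|\le1/N$, $p_n'(0)=0$ and $p_n(0)=1$. Hence $|p_n|\ge1/2$, $\vartheta_n=O(1)$, and
\[
p_n(x)=1-\frac1N\int_0^x(x-v)\vartheta_n(v)\,\rmd v+O(N^{-2}).
\]
The same expansion holds for $q_n$, with $rN$ in place of $N$. Thus \eqref{eq:new} and \eqref{eq:old} give
\[
\kappa_{n+1}=\vartheta_n+\frac{V(\vartheta_n)}N+O(N^{-2}),\qquad
\kappa_n=\vartheta_n+\frac{V(\vartheta_n)}{rN}+O(N^{-2}).
\]
The second formula is trivial if $r=\infty$. Since $V$ is Lipschitz on bounded sets, it follows that $\kappa_{n+1}=\kappa_n+\frac\tau NV(\kappa_n)+O(N^{-2})$.

Let $f_t^N$ be the piecewise linear path that equals $\kappa_n$ at $t=\tau n/N$. It stays in the unit ball and satisfies
\[
f_t^N=\kappa_0+\int_0^tV(f_s^N)\,\rmd s+O(1/N),\qquad t\le T .
\]
By Gronwall's inequality, the paths with $\sigma_0=\sigma$ form a Cauchy sequence as $N\to\infty$. Their limit $f_t$ is the unique solution of $\partial_tf_t=V(f_t)$ with $f_0=\widehat\sigma$. Since $A$ is arbitrary, L\'evy's continuity theorem shows that $f_t$ is a characteristic function. A second use of Gronwall's inequality gives the stated estimate. The semigroup and scaling properties follow from uniqueness and from the identity $V(f(c\,\cdot))(x)=c^{-2}V(f)(cx)$.
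\end{proof}

\subsection{The self-similar solution}
We define
\[
\sigma_*:=S_1\delta_0,\qquad\nu_*:=\beta(\sigma_*,1),\qquad k:=\widehat{\sigma_*},\qquad\Phi(x):=\int_0^xk,\qquad\Psi(x):=\int_0^x\Phi .
\]
The function $k$ is real, because $V$ commutes with complex conjugation. Hence $\sigma_*$ and $\nu_*$ are symmetric. By scaling, $\widehat{S_t\delta_0}(x)=k(\sqrt t\,x)$. Consequently $k$ is of class $C^1$ on $(0,\infty)$, and
\begin{equation}\label{eq:k}
\frac x2k'(x)=-k(x)\Psi(x)-I(x),\qquad I(x):=\iint_{\Delta_x}k(v)k(w)\,\rmd v\,\rmd w .
\end{equation}
Since $|k|\le1$, this gives $|k'(x)|\le2x$. Therefore $\Phi$ is $1$-Lipschitz and
\begin{equation}\label{eq:small}
x-\frac{x^3}3\le\Phi(x)\le x .
\end{equation}
Starting from $k=1+O(x^2)$ and substituting twice in \eqref{eq:k}, we find $k(x)=1-x^2+\frac{13}{24}x^4+O(x^6)$ at the origin. So the second and fourth moments of $\sigma_*$ are $2$ and $13$, and the moments of $\nu_*$ of orders $2,4,6$ are $1,3,18$.

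\begin{prop}\label{prop:profile}
For every $a>0$ we have $k(x)=O(x^{-a})$ as $x\to\infty$. Moreover, $\Phi\ge\frac23$ on $[1,\infty)$, and the constant
\[
c_*:=\int_0^\infty k(x)\,\rmd x
\]
satisfies $\frac23\le c_*<1$.
\end{prop}

\begin{proof}
Since $I=\Phi^2-k\star\Phi$, integration of \eqref{eq:k} gives
\begin{equation}\label{eq:Phi}
\frac x2\Phi'(x)=\frac12\Phi(x)-\int_0^x\Phi(x-s)\big(\Phi(x)-\Phi(s)\big)\,\rmd s .
\end{equation}

\noindent{\bf A maximum principle.} By \eqref{eq:small}, $\Phi\ge0$ on $[0,1]$ and $\Phi(1)\ge\frac23$. Suppose that $\Phi$ takes a value $\ell\in(\frac12,\frac23)$ on $[1,\infty)$, and let $x>1$ be the first point where it does so. Then $\Phi'(x)\le0$, and the integrand in \eqref{eq:Phi} is nonpositive for $s\ge1$. Hence the integral is at most
\[
\int_0^1\Big(\frac23+s\Big)\Big(\frac23-s+\frac{s^3}3\Big)\rmd s=\frac7{30}<\frac\ell2 .
\]
This forces $\Phi'(x)>0$, a contradiction. Thus $\Phi\ge\frac23$ on $[1,\infty)$.

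Next suppose that $x$ is the first point with $\Phi(x)=\frac54$. Then $x\ge\frac54$ and $\Phi'(x)\ge0$. The integrand in \eqref{eq:Phi} is nonnegative, and both of its factors are at least $\frac54-s$. So the integral is at least $\frac13(\frac54)^3>\frac58$, again a contradiction. Thus $0\le\Phi<\frac54$ everywhere.

\smallskip
\noindent{\bf Convergence of $\Phi$.} Put
\[
m(x)=\frac{\Psi(x)}x,\qquad\xi=\Phi-m,\qquad W(x)=\int_0^x\big(\Phi(s)-m(x)\big)^2\rmd s .
\]
Then $m'=\xi/x$, $W'=\xi^2$ and $\liminf_{x\to\infty}m(x)\ge\frac23$. The Cauchy--Schwarz inequality gives $|\Phi\star\Phi-xm^2|\le W$, so \eqref{eq:Phi} implies
\begin{equation}\label{eq:xi}
|\xi'+2m\xi|\le\frac{m+2W}x .
\end{equation}
Let $D=\limsup_{x\to\infty}W(x)/x$. The quantity $W(x)/x$ is the variance of a function with values in $[0,\frac54]$, so $D\le\frac{25}{64}<\frac49$. On the other hand, \eqref{eq:xi} gives $\limsup|\xi|\le\frac32D$, and then $W'=\xi^2$ gives $D\le\frac94D^2$. Hence $D=0$.

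Choose $x_0\ge1$ such that $2m\ge1$ on $[x_0,\infty)$. Every $C^1$ function $f$ satisfies
\begin{equation}\label{eq:ode}
|f(x)|\le|f(x_0)|e^{x_0-x}+\int_{x_0}^xe^{s-x}\,|f'+2mf|(s)\,\rmd s,\qquad x\ge x_0 .
\end{equation}
Since $W$ is nondecreasing, \eqref{eq:xi} and \eqref{eq:ode} yield $|\xi(x)|\le C(1+W(x))/x$. Integrating the inequality $W'/(1+W)^2\le C^2/x^2$, we obtain
\[
\frac1{1+W(\infty)}\ge\frac1{1+W(x)}-\frac{C^2}x .
\]
The right-hand side is positive for large $x$, because $W(x)=o(x)$. So $W$ is bounded, $\xi=O(1/x)$ and $m'=O(1/x^2)$. It follows that $\Phi(x)=c_*+O(1/x)$ for some $c_*\ge\frac23$.

\smallskip
\noindent{\bf Decay of $k$.} Equation \eqref{eq:k} reads $k'+2mk=-2I/x$. By \eqref{eq:ode}, a bound $I=O(x^{-b})$ with $b\in\R$ implies $k=O(x^{-b-1})$. The previous step gives
\[
|I(x)|=\Big|\int_0^xk(v)\big(\Phi(x)-\Phi(x-v)\big)\rmd v\Big|\le C\int_0^x\frac{|k(v)|}{1+x-v}\,\rmd v .
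\]
Hence $k=O(x^{-a})$ with $0\le a<1$ implies $I=O(x^{-a}\log x)$. Starting from $a=0$, we obtain $k=O(x^{-3/4})$ and then $k=O(x^{-3/2})$. If $k=O(x^{-a})$ with $a\ge\frac32$, then \eqref{eq:triangle} gives $I=O(x^{-a+1/2})$, and so $k=O(x^{-a-1/2})$. By induction, $k$ decays faster than every power.

\smallskip
\noindent{\bf The bound $c_*<1$.} Integration of \eqref{eq:Phi} gives $x\Phi-2\Psi=2\Psi\star\Phi-\Psi^2$. With $g=\calL k$, the Laplace transform of this identity is $y^2\calL(\Psi^2)=g+yg'+2g^2/y$. Since $\calL\Psi=g/y^2$, it can be rewritten as
\[
\frac{\rmd}{\rmd y}\big(yg(y)+g(y)^2\big)=y^2\int_0^\infty e^{-xy}\big(\Psi(x)-xg(y)\big)^2\rmd x .
\]
The right-hand side is positive, since $\Psi$ is not linear. The function $yg+g^2$ tends to $c_*^2$ as $y\to0$ and to $1$ as $y\to\infty$. Therefore $c_*<1$.
\end{proof}

\subsection{From bounded to large frequencies}
Lemma~\ref{lem:flow} controls $\kappa_N$ on bounded intervals, whereas Theorem~\ref{thm1} involves frequencies of order $N$. By Proposition~\ref{prop:profile}, we can fix $B\ge2$ such that
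\[
K(x):=B(1+x)^{-3}\ge2|k(\sqrt t\,x)|,\qquad x\ge0,\quad\tfrac14\le t\le1 .
\]
We note that $\int_0^\infty K(x)\,\rmd x=\int_0^\infty xK(x)\,\rmd x=B/2$ and $K(x/2)\le8K(x)$.

\begin{lem}\label{lem:exp}
Let $\sigma\in\calP$ satisfy $|\widehat\sigma|\le K$ on $[0,X]$, and let $p$ be the characteristic function of $\beta(\sigma,\varepsilon)$. Then
\[
\Big|p(x)-\exp\Big(-\varepsilon\int_0^x(x-v)\widehat\sigma(v)\,\rmd v\Big)\Big|\le B^2\varepsilon^2x\,e^{B\varepsilon x},\qquad0\le x\le X .
\]
\end{lem}

\begin{proof}
Put $\phi(x)=\int_0^x\widehat\sigma$. On $[0,X]$ we have $|\phi|\le B$ and, by \eqref{eq:memory}, $|p'|\le B\varepsilon$. Hence
\[
|p'(x)+\varepsilon\phi(x)p(x)|=\varepsilon\Big|\int_0^x\widehat\sigma(v)\big(p(x)-p(x-v)\big)\rmd v\Big|\le B^2\varepsilon^2 .
\]
The claim follows by variation of constants.
\end{proof}

\begin{prop}\label{prop:propagation}
Let $L\ge1$ and $\gamma=\frac15\log(1+\frac1{6B})$. There are $A,\epsilon_0,N_0>0$, depending only on $r$ and $L$, with the following property. If $N\ge N_0$ and $\sup_{[0,A]}|\kappa_0-1|\le\epsilon_0$, then $|\kappa_N|\le K$ on $[0,LN]$. If $r=\infty$, the same bound holds on $[0,e^{\gamma N}]$.
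\end{prop}

\begin{proof}
The constants $a$ and $C$ below depend only on $r$ and $L$. We choose $A$ large first, and then $\epsilon_0$ small and $N_0$ large. For an integer $n_0\ge N/2$, let $\calH(X,n_0)$ be the statement
\[
|\kappa_n|\le K\text{ on }[0,X]\text{ for all }n_0\le n\le N .
\]
We shall increase $X$ repeatedly, each time at the cost of a small increase in $n_0$.

\smallskip
\noindent{\bf The initial interval.} For $N/2\le n\le N$, the number $t=\tau n/N$ lies in $[\frac14,1]$. By Lemma~\ref{lem:flow}, we may assume that
\[
|\kappa_n(x)-k(\sqrt t\,x)|\le\min\Big\{\frac{K(A)}2,\frac1{12A}\Big\},\qquad0\le x\le A .
\]
Then $\calH(A,\lceil N/2\rceil)$ holds. Moreover, $\Re\Phi_n\ge\frac23-\frac1{12}$ on $[2,A]$, by Proposition~\ref{prop:profile}. We may also assume that $\int_A^\infty K\le\frac1{12}$. If $\calH(X,n_0)$ holds with $X\ge A$, it follows that $\Re\Phi_n\ge\frac12$ on $[2,X]$, and hence
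\begin{equation}\label{eq:damping}
\Re\Psi_n(x)\ge\frac{x-2}2,\qquad|\Psi_n(x)|\le\frac{Bx}2\qquad(0\le x\le X,\ n_0\le n\le N).
\end{equation}

\smallskip
\noindent{\bf Short steps.} Put $X_{\max}=LN$ if $r<\infty$ and $X_{\max}=N^{5/4}$ if $r=\infty$. We may assume that $LN\le N^{5/4}$. Suppose that $\calH(X,n_0)$ holds with $A\le X\le X_{\max}$. Put
\[
h=X^{1/4},\qquad J=(X,X+h],\qquad m_n=\sup_J|\kappa_n|\le1,\qquad\delta=3X^{1/2}/N .
\]
Note that $\delta\le3N^{-3/8}$. Fix $n$ with $n_0\le n<N$. Since $\Re\Phi_n(X)\ge0$ and $|\kappa_n|\le1$, we have
\begin{equation}\label{eq:shell}
\Re\Psi_n\ge\frac{X-2}2-\frac{h^2}2\ge\frac X3\qquad\text{on }[X,X+h].
\end{equation}

Define a weight by $K_n=K$ on $[0,X]$ and $K_n=m_n+K(X)\le2$ on $J$. We claim that
\begin{equation}\label{eq:weight}
\frac1N\iint_{\Delta_x}K_n(v)K_n(w)\,\rmd v\,\rmd w\le\delta K_n(x),\qquad0\le x\le X+h .
\end{equation}
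For $x\le X$, the integral is at most $8BK(x)$ by \eqref{eq:triangle}. For $x\in J$ we use $K_n\le K+K_n(x)\mathbf 1_J$, which bounds the integral by
\[
8BK(x)+BK_n(x)+h^2K_n(x)^2\le(9B+2h^2)K_n(x).
\]
This proves \eqref{eq:weight}, provided that $A^{1/2}\ge9B$. Write $\|f\|=\sup_{[0,X+h]}|f|/K_n$, so that $\|\kappa_n\|\le1$.

If $r=\infty$, then \eqref{eq:new} and \eqref{eq:weight} give $\|\kappa_{n+1}-p_n\kappa_n\|\le\delta\|\kappa_{n+1}\|$, whence $\|\kappa_{n+1}\|\le2$. Together with \eqref{eq:shell}, this shows that
\begin{equation}\label{eq:infty}
\|\kappa_{n+1}-p_n\kappa_n\|\le2\delta,\qquad\sup_J|p_n|\le e^{-X/(3N)} .
\end{equation}

Now let $r<\infty$. Lemma~\ref{lem:exp} gives $|q_n-e^{-\Psi_n/(rN)}|\le C/N$ on $[0,X]$. By \eqref{eq:memory}, we have $|q_n(x)-q_n(X)|\le h(B+h)/N\le C\delta$ on $J$. In view of \eqref{eq:damping}, it follows that $|q_n|\ge1/E$ on $[0,X+h]$, where $E=e^{BL}$. So \eqref{eq:old} and \eqref{eq:new} apply on this interval, and \eqref{eq:weight} gives
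\[
\|\kappa_n-q_n\vartheta_n\|\le\delta\|\vartheta_n\|,\qquad
\|\kappa_{n+1}-q_n^r\vartheta_n\|\le\delta\|\vartheta_n\|\,\|\kappa_{n+1}\| .
\]
For large $N$, the first inequality implies $\|\vartheta_n\|\le2E$, and the second then implies $\|\kappa_{n+1}\|\le4E$. Consequently,
\begin{equation}\label{eq:finite}
\|\kappa_{n+1}-q_n^{r-1}\kappa_n\|\le10E^2\delta,\qquad\sup_J|q_n|^{r-1}\le e^{-X/(3rN)}+C\delta .
\end{equation}

Put $\lambda=\min\{X/N,1\}$. By \eqref{eq:infty} or \eqref{eq:finite}, there is $a\in(0,\frac12)$ such that
\[
m_{n+1}\le(1-2a\lambda)m_n+C\delta\big(m_n+K(X)\big).
\]
Since $\delta/\lambda\le3\max\{A^{-1/2},N^{-3/8}\}$, we may assume that $C\delta\le a\lambda/16$. Then $m_{n+1}\le(1-a\lambda)m_n+a\lambda K(X)/16$, and therefore
\[
m_{n_0+j}\le e^{-a\lambda j}+\frac{K(X)}{16},\qquad0\le j\le N-n_0 .
\]
For $j\ge j(X):=\lceil4(a\lambda)^{-1}\log X\rceil$, the right-hand side is at most $K(X)/8\le K(X+h)$. We have proved that
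\[
\calH(X,n_0)\ \Longrightarrow\ \calH\big(X+X^{1/4},\,n_0+j(X)\big).
\]

We apply this implication repeatedly, from $X=A$ until $X$ exceeds $X_{\max}$. An interval $[Y,2Y)$ contains at most $2Y^{3/4}$ of the successive values of $X$, and for each of them $j(X)\le C(1+N/Y)\log Y$. Summing over $Y=2^iA\le N^{5/4}$, we find that the total increase of $n_0$ is at most
\[
C\big(N^{15/16}\log N+NA^{-1/4}\log A\big)\le\frac N4 .
\]
Thus $\calH(X_{\max},n_1)$ holds for some $n_1\le\frac34N+1$. This proves the first assertion.

\smallskip
\noindent{\bf Long steps.} Let $r=\infty$, and suppose that $\calH(X,n_0)$ holds with $X\ge N^{5/4}$. We now put $\eta=1/(6B)$, $J=(X,(1+\eta)X]$ and $m_n=\sup_J|\kappa_n|$. Fix $n$ with $n_0\le n<N$. For $x\in J$, subadditivity and \eqref{eq:damping} give
\[
\sqrt{\Re\Psi_n(x)}\ge\sqrt{\Re\Psi_n(X)}-\sqrt{\Re\Psi_n(x-X)}\ge\sqrt{X/3}-\sqrt{X/12}=\sqrt{X/12}.
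\]
By \eqref{eq:damping}, the same lower bound holds on $[X/2,X]$. Since $N\le X^{4/5}$, we obtain
\[
|p_n|\le\zeta:=\exp(-X^{1/5}/12)\qquad\text{on }[X/2,(1+\eta)X].
\]

Put $Q=(\Phi_n(X)-\Phi_n)p_n$. Using $\kappa_{n+1}\star p_n=\Phi_np_n$, we can rewrite \eqref{eq:new} as
\[
\kappa_{n+1}=\kappa_np_n+\frac1N\Phi_nQ-\frac1N\,Q\star\kappa_{n+1}.
\]
For $s\le X$ we have $|Q(s)|\le\int_s^\infty K$, so $\int_0^{X/2}|Q|\le B/2$. On $[X/2,(1+\eta)X]$ we have $|Q|\le X\zeta$ and $|\Phi_n|\le2X$. If $x\in J$ and $0\le s\le X/2$, then $|\kappa_{n+1}(x-s)|\le8K(X)+m_{n+1}$. Splitting the convolution at $s=X/2$, we conclude that
\[
m_{n+1}\le4X^2\zeta+\frac B{2N}\big(8K(X)+m_{n+1}\big).
\]
For large $N$, uniformly in $X\ge N^{5/4}$, this implies $m_{n+1}\le K(X)/8\le K((1+\eta)X)$. Hence $\calH(X,n_0)$ implies $\calH((1+\eta)X,n_0+1)$. Applying this $\lfloor N/5\rfloor$ times, starting from $\calH(N^{5/4},n_1)$, gives the second assertion.
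\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm1} (1)]
We have $\sigma_0\xrightarrow{w}\delta_0$. By Lemma~\ref{lem:flow}, $\kappa_N(x)\to k(\sqrt\tau\,x)$ for every $x$. Fix $u>0$. By Proposition~\ref{prop:propagation}, $|\kappa_N|\le K$ on $[0,Nu]$ for large $N$. Dominated convergence gives
\[
\frac{\Psi_N(Nu)}N=\int_0^{Nu}\Big(u-\frac vN\Big)\kappa_N(v)\,\rmd v\to\frac{c_*u}{\sqrt\tau}.
\]
By Lemma~\ref{lem:exp}, the characteristic function of $D_{\sqrt N}(\Lambda^N(\mu))=D_N(\beta(\sigma_N,1/N))$ at $u$ equals $e^{-\Psi_N(Nu)/N}+O(1/N)$. It therefore tends to $e^{-c_*u/\sqrt\tau}$, and the claim follows from L\'evy's continuity theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2} for $\circledast=*$]
By \eqref{eq:F},
\begin{equation}\label{eq:rho}
F_{\rho_N}(\rmi y)=\rmi y-MN^{\alpha-\frac12}G_{\sigma_N}(\rmi y_N),\qquad y_N:=N^{-\alpha-\frac12}y .
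\end{equation}

\noindent{\bf The case $\alpha<-1/2$.} Here $|G_{\sigma_N}(\rmi y_N)|\le1/y_N\to0$, so $\rho_N\xrightarrow{w}\delta_0$.

\noindent{\bf The case $\alpha=-1/2$.} Lemma~\ref{lem:flow} gives $\sigma_N\xrightarrow{w}\sigma_*$, so $\rho_N\xrightarrow{w}\beta(\sigma_*,t)=\nu_*^{\uplus t}$.

\noindent{\bf The case $\alpha>-1/2$.} Now $y_N$ tends to zero like a power of $N$. The part of the integral $\calL\kappa_N(y_N)$ over $[e^{\gamma N},\infty)$ has modulus at most $y_N^{-1}\exp(-y_Ne^{\gamma N})$, which tends to zero. The remaining part tends to $c_*$, by Proposition~\ref{prop:propagation} and dominated convergence. By \eqref{eq:GL}, we obtain $G_{\sigma_N}(\rmi y_N)\to-\rmi c_*$. Hence $F_{\rho_N}(\rmi y)\to\rmi y+\rmi tc_*$.
\end{proof}

\begin{rem}\label{rem:atoms}
Some lower bound on $y_N$ is needed in the last step. For symmetric $\sigma$, the measure $\beta(\sigma,\varepsilon)$ has an atom at $0$ if and only if $\int x^{-2}\sigma(\rmd x)<\infty$. In that case its image under $\Lambda_\infty^*$ is a symmetric compound Poisson law, which again has an atom at $0$. Thus, if $\mu$ is symmetric and $\mu(\{0\})>0$, then $G_{\sigma_N}(\rmi y)\to0$ as $y\to0$, for every fixed $N$.
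\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:semigroup}]
Write $\mu=\beta(\sigma,1)$, and take $r=\infty$ and $\sigma_0=\sigma$ in \eqref{eq:orbit}. The measure under the limit is $\beta(\sigma_{\lfloor tN\rfloor},1)$. By Lemma~\ref{lem:flow}, it converges to $\bbT_t(\mu)=\beta(S_t\sigma,1)$. This gives all the assertions except the last one.

Put $\sigma^{(t)}=S_1D_{1/\sqrt t}(\sigma)=D_{1/\sqrt t}(S_t\sigma)$. Then
\[
F_{D_{\sqrt t}(\bbT_t(\mu))}(\rmi y)=\rmi y-G_{\sigma^{(t)}}(\rmi y/t).
\]
Apply Proposition~\ref{prop:propagation} and Lemma~\ref{lem:flow} with $\sigma_0=D_{1/\sqrt t}(\sigma)$, and let $N\to\infty$. We find that the characteristic function of $\sigma^{(t)}$ is bounded in modulus by $K$ on $[0,\infty)$ for all large $t$, and that it converges pointwise to $k$ as $t\to\infty$. By \eqref{eq:GL} and dominated convergence, $G_{\sigma^{(t)}}(\rmi y/t)\to-\rmi c_*$.
\end{proof}

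\section{Proof of Theorems \ref{thm1} and \ref{thm2}: the monotone case}\label{sec4}

In this section $\Lambda=\Lambda_r^\mon$ and $\tau=1-1/r$. For the sequence \eqref{eq:orbit} we put $H_n=-G_{\sigma_n}$. This function maps $\C^+$ into itself and satisfies $|H_n(z)|\le1/\Im z$.

If $r=\infty$, let $\omega_{n,s}$ solve $\partial_s\omega_{n,s}=H_n(\omega_{n,s})/N$ with $\omega_{n,0}(z)=z$, and let $U$ be uniformly distributed on $[0,1]$. If $r<\infty$, let $\omega_{n,j/r}$ be the $j$-th iterate of $z\mapsto z+H_n(z)/(rN)$, and let $U$ be uniformly distributed on $\{0,\frac1r,\dots,\frac{r-1}r\}$. In both cases $z+H_{n+1}(z)/N=\omega_{n,1}(z)$. Adding up the increments of $\omega_{n,s}$, we obtain
\begin{equation}\label{eq:mean}
H_{n+1}(z)=\E\big[H_n(\omega_{n,U}(z))\big],\qquad\E[U]=\frac\tau2 .
\end{equation}

\begin{prop}\label{prop:monotone}
Suppose that $\sigma_0\xrightarrow{w}\delta_0$ as $N\to\infty$. Then
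\begin{enumerate}[\rm (1)]
\item $H_N(z)\to\big(\sqrt{z^2-2\tau}-z\big)/\tau$ for $z\in\C^+$, where the square root lies in $\C^+$;
\item if $y_N\to0$ and $y_N\ge N^{-\ell}$ for some $\ell>0$, then $H_N(\rmi y_N)\to\rmi\sqrt{2/\tau}$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) On each half-plane $\{\Im z\ge d\}$ with $d>0$, the functions $H_n$ and their first two derivatives are uniformly bounded. There \eqref{eq:mean} gives
\[
H_{n+1}=H_n+\frac\tau{2N}H_nH_n'+O(N^{-2}).
\]
Interpolate linearly in $t=n/N$. By the Arzel\`a--Ascoli theorem, the interpolants are relatively compact for locally uniform convergence on $[0,1]\times\C^+$. Every limit $H$ satisfies
\[
\partial_tH=\frac\tau2H\,\partial_zH,\qquad H(0,z)=-\frac1z,\qquad\Im H\ge0,\qquad|H|\le\frac1{\Im z}.
\]
Up to a change of time, this is the Burgers equation of \cite{BN}. The function $H$ is constant along the solutions of $\dot z=-\frac\tau2H(t,z)$. When followed backwards in time, these curves do not move downwards, so they exist down to $t=0$. Hence $H\cdot(z+\frac{\tau t}2H)=-1$, that is,
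\begin{equation}\label{eq:H}
H(t,z)=\frac{\sqrt{z^2-2\tau t}-z}{\tau t}.
\end{equation}
The limit is thus unique, which proves (1).

(2) Put $b=\sqrt{2/\tau}\in[\sqrt2,2]$ and
\[
\Gamma(\eta,\eta'):=\{z\in\C^+:|\Re z|\le\Im z,\ \eta\le\Im z\le\eta'\}.
\]
Fix a small $\delta>0$. The function \eqref{eq:H} tends to $\rmi b$ as $(t,z)\to(1,0)$. So we can choose $s\in(0,1)$ and $d\in(0,s/15)$ such that, for large $N$,
\begin{equation}\label{eq:start}
|H_n-\rmi b|\le\delta\quad\text{on }\Gamma(d,2d),\qquad(1-s)N\le n\le N .
\end{equation}
Let $0<\eta\le d$ and $\delta'\le2\delta$. Suppose that $|H_n-\rmi b|\le\delta'$ on $\Gamma(\eta,2d)$ for $n_0\le n\le N$, and put $m=\lceil7(N\eta+\log N)\rceil$. We claim that
\begin{equation}\label{eq:claim}
|H_n-\rmi b|\le\delta'+\frac{10}N\quad\text{on }\Gamma(\eta/2,2d),\qquad n_0+m\le n\le N .
\end{equation}

Let $z\in\Gamma(\eta/2,\eta)$. Then $z'=z+\rmi\eta/2$ belongs to $\Gamma(\eta,2d)$, and the Schwarz--Pick lemma gives
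\[
|H_n(z)-H_n(z')|\le\tfrac13\,|H_n(z)-\overline{H_n(z')}| .
\]
If $H_n(z')=\rmi b$, this places $H_n(z)$ in the closed disc with center $5\rmi b/4$ and radius $3b/4$. That disc lies in the interior of $\Gamma(\frac12,5)$. Since $\delta$ is small, it follows by continuity that $H_n$ maps all of $\Gamma(\eta/2,2d)$ into the interior of $\Gamma(\frac12,5)$, for $n_0\le n\le N$.

Now fix $n$ with $n_0+m\le n\le N$. Let $U_1,\dots,U_m$ be independent copies of $U$, and define
\[
Z_0=z,\qquad Z_j=\omega_{n-j,U_j}(Z_{j-1}),\qquad1\le j\le m .
\]
By \eqref{eq:mean}, $H_{n-j}(Z_j)$ is a bounded martingale. Let $T$ be the first $j$ with $\Im Z_j\ge\eta$, or $T=m$ if there is no such $j$. Up to time $T$, the velocity of the motion lies in the interior of $N^{-1}\Gamma(\frac12,5)$. Therefore $Z_j\in\Gamma(\eta/2,\eta+5/N)\subset\Gamma(\eta/2,2d)$ and $\Im Z_j\ge\Im Z_{j-1}+U_j/(2N)$ for $1\le j\le T$.

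In particular, $\Im Z_T<\eta$ implies $U_1+\dots+U_m<N\eta$. By convexity, $\E[e^{-U}]\le1-(1-e^{-1})/4\le e^{-1/7}$. So this event has probability at most $e^{N\eta-m/7}\le1/N$. The quantity $|H_{n-T}(Z_T)-\rmi b|$ is at most $10$ on this event and at most $\delta'$ outside it. Optional stopping gives \eqref{eq:claim}.

Starting from \eqref{eq:start}, we apply the claim with $\eta=2^{-i}d$ for $0\le i\le\ell\log_2N$. For large $N$, the total increase of $n_0$ is at most $14Nd+O(\log^2N)\le sN-1$. The total increase of $\delta'$ is $O(N^{-1}\log N)\le\delta$. Hence $|H_N-\rmi b|\le2\delta$ on $\Gamma(N^{-\ell},2d)$ for large $N$. Since $\delta$ is arbitrarily small, (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1} (2) and of Theorem \ref{thm2} for $\circledast=\mon$]
By \eqref{eq:F} and Proposition~\ref{prop:monotone}~(2),
\[
F_{D_{\sqrt{\tau N}}(\Lambda^N(\mu))}(\rmi y)=\rmi y+\sqrt\tau\,H_N\Big(\frac{\rmi y}{\sqrt\tau N}\Big)\to\rmi y+\rmi\sqrt2 .
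\]
This proves Theorem~\ref{thm1}~(2).

For Theorem~\ref{thm2} we have $\tau=1$, and \eqref{eq:rho} remains valid. If $\alpha<-\frac12$, then $H_N(\rmi y_N)\to0$, and the limit is $\delta_0$. If $\alpha=-\frac12$, then Proposition~\ref{prop:monotone}~(1) shows that the limit has F-transform $z+t(\sqrt{z^2-2}-z)$. Since $F_{\nu_\mon}(z)=\sqrt{z^2-2}$, this limit is $\nu_\mon^{\uplus t}$. If $\alpha>-\frac12$, then Proposition~\ref{prop:monotone}~(2) gives $F_{\rho_N}(\rmi y)\to\rmi y+\rmi t\sqrt2$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} M.~Anshelevich and J.~D. Williams, Limit theorems for monotonic convolution and the Chernoff product formula, \emph{Int. Math. Res. Not. IMRN} (2014), no.~11, 2990--3021.

\bibitem{AH} O.~Arizmendi and T.~Hasebe, Semigroups related to additive and multiplicative, free and Boolean convolutions, \emph{Studia Math.} 215 (2013), 157--185.

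\bibitem{BN} S.~T. Belinschi and A.~Nica, On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution, \emph{Indiana Univ. Math. J.} 57 (2008), 1679--1713.

\bibitem{BP} H.~Bercovici and V.~Pata, Stable laws and domains of attraction in free probability theory, with an appendix by P.~Biane, \emph{Ann. of Math. (2)} 149 (1999), 1023--1060.

\bibitem{ESY} L.~Erd\H{o}s, B.~Schlein and H.-T. Yau, Local semicircle law and complete delocalization for Wigner random matrices, \emph{Comm. Math. Phys.} 287 (2009), 641--655.

\bibitem{HSTU} H.-W. Huang, N.~Sakuma, P.-L. Tseng and Y.~Ueda, Scaling limit theorem for mixed free and Boolean convolution powers, arXiv:2606.29683 (2026).

\bibitem{Kingman} J.~F.~C. Kingman, \emph{Regenerative Phenomena}, Wiley, London, 1972.

\bibitem{Maassen} H.~Maassen, Addition of freely independent random variables, \emph{J. Funct. Anal.} 106 (1992), 409--438.

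\bibitem{Muraki} N.~Muraki, Monotonic convolution and monotonic L\'evy--Hin\v{c}in formula, preprint, 2000.

\bibitem{SW} R.~Speicher and R.~Woroudi, Boolean convolution, in \emph{Free Probability Theory}, Fields Inst. Commun. 12, Amer. Math. Soc., 1997, 267--279.

\bibitem{Wang} J.-C. Wang, Local limit theorems in free probability theory, \emph{Ann. Probab.} 38 (2010), 1492--1506.

\bibitem{Zwanzig} R.~Zwanzig, Memory effects in irreversible thermodynamics, \emph{Phys. Rev.} 124 (1961), 983--992.

\end{thebibliography}

\end{document}
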